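# Linear Programs with Integrality Ratio 1 + ε for Prize-Collecting Problems in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard linear programming (LP) relaxation of the prize-collecting Steiner tree problem (PCST) checks one node at a time, and it has integrality ratio 2 even on cycles. We study the relaxation that checks $k$ nodes at a time, both for PCST and for the prize-collecting traveling salesman problem (PCTSP). It has size $n^{O(k)}$, and its constraints do not depend on the costs or the penalties.

We prove that for every $h$ and $\epsilon>0$ there is a constant $k$ for which this relaxation has integrality ratio at most $1+\epsilon$ on all $K_h$-minor-free graphs. This covers the ordinary Steiner tree problem and TSP in these graphs, and tours in the Euclidean plane. For the TSP in such metrics, the inequalities obtained by shrinking the cities into a constant number of groups already suffice. Some restriction on the graph is needed: on complete graphs, the ratio for PCST tends to 2 for every fixed $k$.

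## 1 Introduction

In a prize-collecting problem, each client is either joined to a network or compensated for being left out. The input is a connected graph $G=(V,E)$ on $n$ nodes, a root $r$, edge costs $c_e\ge0$ and node penalties $\pi(v)\ge0$. In PCST, a *solution* is a connected subgraph $T$ containing $r$. In PCTSP, it is a closed walk from $r$. Both problems ask to minimize
$$c(T)+\pi(V-V(T)).$$
With large penalties on some nodes and zero on the others, they become the Steiner tree problem and the (subset) TSP.

Bienstock et al. [5] and Goemans and Williamson [16] based their algorithms on the cut relaxation, in which a node served to extent $y_v$ must be able to receive $y_v$ units of flow from the root. Archer, Bateni, Hajiaghayi and Karloff [3] identified its integrality ratio of 2 as the obstacle to progress on PCST. They beat the factor 2 by calling a Steiner tree algorithm and comparing its output with the integral optimum. Ahmadi et al. [1] reached 1.7994 along similar lines. For PCTSP, LP rounding gives 1.599 [6] and 1.556 [24], and a factor below $3/2$ appears in [29].

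The argument of [3] avoids the weak lower bound without supplying a stronger one. We ask how strong a polynomial-size relaxation can be. In general graphs, APX-hardness rules out an efficiently solvable relaxation with ratio $1+\epsilon$ unless P = NP. Planar graphs, the usual model for street networks, have no such obstacle. They admit approximation schemes for TSP [20], Steiner tree [8] and the prize-collecting versions [4], and Le [22, 23] has given schemes for minor-free graphs.

These schemes run a dynamic program on a decomposition chosen according to the costs, and the known relaxations lag far behind them. The cut relaxations have ratio 2 for trees on cycles, and at least $4/3$ for tours on planar graphs. The hypergraphic relaxation for Steiner tree has ratio at most $\ln4$ [15], and the subtour relaxation has ratio slightly below $3/2$ [19]. We know of no earlier polynomial-size, cost-independent relaxation with ratio $1+\epsilon$ for any of these problems on planar graphs.

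We show that a direct strengthening of the cut relaxation achieves this. The relaxation $LP_k$ requires that every set of $k$ nodes, taken by itself, can be served by a random integral solution that fits within the fractional one on average. The cut relaxation is $LP_1$. Our main result (Theorems 7 and 15) is that for every $h$ and $\epsilon>0$ there is $k=k(h,\epsilon)$ such that
$$LP_k\ \le\ OPT\ \le\ (1+\epsilon)\,LP_k \tag{1}$$
for PCST and PCTSP, on every $K_h$-minor-free graph, with all costs and penalties.

By LP duality, $LP_k$ is the largest value of $\sum_i OPT(c_i,\pi_i)$ over all ways of splitting $c$ and $\pi$ into nonnegative parts so that each $\pi_i$ is supported on at most $k$ nodes. A packing of moats is such a splitting with $k=1$. Thus (1) is an approximate min–max theorem, in which instances with constantly many clients take the place of moats.

For the ordinary TSP we prove more (Theorem 17). In minor-free metrics and in the Euclidean plane, it is enough to shrink the cities into at most $k$ groups, in all possible ways, and impose the valid inequalities of the shrunken problem. These are the *local cuts* of Applegate, Bixby, Chvátal and Cook [2], with the groups allowed to be arbitrary. So for each $\epsilon$, finitely many inequality templates bring the LP bound within $1+\epsilon$ of the optimum on all such instances.

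Our constant $k$ is enormous. We do not obtain faster approximation schemes, and (1) is not Lagrangian preserving.

The closest earlier result we know is that of Magen and Moharrami [25], who obtained ratio $1+\epsilon$ for independent set in minor-free graphs from constantly many Sherali–Adams rounds. There the graph can be cut into independent pieces. Here, whether a long path is used, and with what parity, can depend on distant parts of the graph. Carr [9] studied the separation of inequalities lifted from small TSP instances; our concern is their strength.

Our proof starts as in Klein's framework [20], by passing to a light subgraph and contracting a cheap set of its edges. We contract until every minimal cut has bounded size. What remains consists of long chains of subgraphs, nested to bounded depth. Each link of a chain affects the optimum through only a few numbers, so Carathéodory's theorem lets us write a long chain as an average of short ones. The main difficulty is that the fractional solution also uses edges outside the light subgraph. We carry those edges along, and show that they can be distributed among the links at almost no loss.

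Section 2 defines the relaxation, states three lemmas and derives the theorem for PCST. Sections 2.1 and 2.2 prove the central lemma, and Section 2.3 proves the other two. Section 3 treats tours.

## 2 Prize-collecting Steiner Tree Problem

---

**$LP_k$.** Minimize $c(x)+\pi\cdot(1-y)$ over $x\in\mathbb R_{\ge0}^E$ and $y\in[0,1]^V$, subject to the following. For every $S\subseteq V$ with $|S|\le k$, there is a random solution $T$ such that

1. each edge $e$ is used at most $x_e$ times in expectation, and
2. $\Pr[v\in T]\ge y_v$ for each $v\in S$.

*Figure 1: The relaxation. The random solutions for different sets $S$ need not be related.*

---

**Lemma 1.** *$LP_k$ can be written as a linear program of size $n^{O(k)}$ whose constraints depend only on $G$, $r$ and $k$.*

*Proof.* A *pattern* is an abstract tree on at most $2k$ nodes of $V$, one of which is $r$. For each $S$, take a probability vector $(p_\tau)$ on patterns and, for each edge $uv$ of each pattern $\tau$, a $u$–$v$ flow of value $p_\tau$. Require that these flows together put at most $x_e$ on each edge $e$, and that $\sum_{\tau\ni v}p_\tau\ge y_v$ for $v\in S$.

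Sampling a pattern, and then one path from each of its flows, gives a random solution as in Figure 1. Conversely, given a solution, take a minimal subtree containing $r$ and the solution's nodes in $S$. Suppressing the other nodes of degree two gives a pattern. □

From now on, graphs may have loops and parallel edges, and we also call costs *lengths*. We write $d_H$ for distance in $H$, and $\mathrm{st}_H(S)$ for the least length of a connected subgraph of $H$ containing $S$.

**Definition 2.** An *extension* of a connected rooted graph $H$ is a connected graph $X\supseteq H$ with $\mathrm{st}_X(S)=\mathrm{st}_H(S)$ for all $S\subseteq V(H)$. A pair $x\in\mathbb R_{\ge0}^{E(X)}$, $y\in[0,1]^{V(H)}$ is *$k$-feasible* if it satisfies Figure 1 for all $S\subseteq V(H)$ with $|S|\le k$, with solutions taken in $X$.

The extra edges of an extension are useless to integral solutions, but they may help fractional ones. We will use four simple facts.

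**(A) Projecting.** A solution in an extension of $H$ can be replaced by a solution in $H$ that is no longer and contains all the nodes of $H$ that it did.

**(B) Attaching.** Attach graphs $Y_i$ to $H$, each meeting $H$ and the others only in a set $A_i\subseteq V(H)$. If $\mathrm{st}_{Y_i}(S)\ge\mathrm{st}_H(S)$ for all $S\subseteq A_i$, then the result is an extension. Indeed, each component that a tree has inside $Y_i$ can be replaced inside $H$.

**(C) Identifying.** Identify a set $A\subseteq V(H)$ to one node, adding up its penalties. An extension remains an extension, by the same replacement of components. The optimum drops by at most $2\,\mathrm{st}_H(A)$, since a solution using the new node can be repaired with a tree spanning $A$. (The factor 2 is for tours.)

**(D) Pushing.** Let $X,X'$ be extensions of $H,H'$. Let $\varphi:V(X)\to V(X')$ preserve the root and map $V(H)$ onto $V(H')$. Route each $x_{uv}$ on a shortest path from $\varphi(u)$ to $\varphi(v)$. Give each node of $H'$ the largest $y$-value of its preimages in $H$. This preserves $k$-feasibility, because a solution $T$ is carried to a solution containing $\varphi(V(T))$.

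**Definition 3.** A class of connected rooted graphs is *tame* if for every $\eta>0$ there is a $k$ such that
$$OPT(H,\pi)\le(1+\eta)\,c(x)+\pi\cdot(1-y)+\eta\,c(H) \tag{2}$$
for every $H$ in the class, all lengths and penalties, every extension of $H$, and every $k$-feasible pair $(x,y)$.

By LP duality, (2) holds for all $\pi\ge0$ exactly when some random solution in $H$ contains each $v$ with probability at least $y_v$ and has expected length at most $(1+\eta)c(x)+\eta c(H)$.

We now state the three lemmas. A *bond* is a minimal nonempty edge cut.

**Lemma 4.** *For all $h$ and $\delta>0$ there is $C$ with the following property. If $G$ is connected and $K_h$-minor-free, has positive lengths, and $L\subseteq V$, then some connected subgraph $H\supseteq L$ satisfies $c(H)\le C\,\mathrm{st}_G(L)$ and $\mathrm{st}_H(S)\le(1+\delta)\,\mathrm{st}_G(S)$ for all $S\subseteq L$.*

**Lemma 5.** *For all $h$ and $\eta>0$ there is $b$ with the following property. Every connected $K_h$-minor-free graph $H$ has an edge set $Z$ such that $c(Z)\le\eta c(H)$ and every bond of $H/Z$ has at most $b$ edges.*

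**Lemma 6.** *For every $b$, the connected rooted graphs whose bonds have at most $b$ edges form a tame class.*

**Theorem 7.** *For all $h$ and $\epsilon>0$ there is $k$ such that $OPT\le(1+\epsilon)LP_k$ for every PCST instance on a $K_h$-minor-free graph.*

*Proof.* Assume $\epsilon\le1$ and, by continuity, $c>0$. Let $(x,y)$ be feasible for $LP_k$. Put $\delta=\epsilon/10$ and $L=\{r\}\cup\{v:y_v\ge\delta\}$. The vector $x/\delta$ satisfies the cut relaxation for terminal set $L$, so $\mathrm{st}_G(L)\le2c(x)/\delta$ by [16]. Lemma 4 gives a subgraph $H$ with $c(H)\le C'c(x)$, where $C'\ge1$ depends only on $h$ and $\delta$.

Attach to $H$, along $L$, a copy of $G$ with lengths multiplied by $1+\delta$. This is an extension by (B). Place $x$ on the copy, and set $y$ and $\pi$ to zero on $V(H)-L$. The resulting pair is $k$-feasible.

Let $\eta=\delta/C'$, contract the set $Z$ from Lemma 5, and choose $k$ by Lemma 6. By (C), (D) and (2),
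$$OPT(H,\pi|_L)\le(1+\delta)^2c(x)+3\delta\,c(x)+\sum_{v\in L}\pi(v)(1-y_v).$$
A solution in $H$ is a solution in $G$. Each $v\notin L$ adds a penalty of at most $\pi(v)\le\pi(v)(1-y_v)/(1-\delta)$. The theorem follows. □

The excluded minor cannot be dropped. Take $K_n$ with unit costs and large penalties, so that $OPT=n-1$. A set $S$ can be served by the star joining $S\cup\{r\}$ to a random node outside it. Hence $y=1$ and $x_e=1/(n-k-1)$ are feasible, at cost $(1/2+o(1))n$.

### 2.1 Inner workings of the relaxation at cut nodes

A *tree-sum* is built from a single root node by repeatedly attaching a connected rooted graph, called a *part*, whose root is identified with an existing node. We first show that an extension can be split in the same way as the graph it extends. The construction is a Steiner tree analogue of the splitting of tight spans at cut points (see [11] for tight spans).

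**Lemma 8.** *Let $X$ be an extension of a tree-sum $H$. There are extensions $X_B$ of the parts $B$, and a map from $V(X)$ to the corresponding tree-sum of the $X_B$, that fixes $V(H)$ and increases no distance.*

*Proof.* By induction it suffices to treat $H=H_1\cup H_2$, where $H_1$ and $H_2$ share a single node $a$. Write $\mathrm{st}$ and $d$ for $\mathrm{st}_X$ and $d_X$. For $z\in V(X)$, let
$$g_i(z)=\max\Bigl\{0,\ \max_{\emptyset\ne S\subseteq V(H_i)}\bigl(\mathrm{st}(S+a)-\mathrm{st}(S+z)\bigr)\Bigr\}.$$
The function $g_i$ is 1-Lipschitz and vanishes on $V(H_{3-i})$. For nonempty sets $S_i\subseteq V(H_i)$, the extension property gives
$$\mathrm{st}(S_1+a)+\mathrm{st}(S_2+a)=\mathrm{st}(S_1\cup S_2)\le\mathrm{st}(S_1+z)+d(z,z')+\mathrm{st}(S_2+z').$$
Therefore
$$g_1(z)+g_2(z')\le d(z,z')\quad\text{whenever both terms on the left are positive.} \tag{3}$$
In particular, $g_1$ and $g_2$ are never positive at the same node.

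Let $X_i$ be a copy of $X$ with a new edge $az$ of length $g_i(z)$ for every $z$. Consider a minimal tree in $X_i$ spanning some nodes of $H_i$. A branch at $a$ that begins with a new edge $az$ contains a nonempty set $S$ of these nodes. Its length is at least $g_i(z)+\mathrm{st}(S+z)\ge\mathrm{st}(S+a)$. So the new edges can be avoided, and $X_i$ is an extension of $H_i$.

Map $z$ to its copy in $X_1$ if $g_1(z)>0$ or $z\in V(H_1)$, and to its copy in $X_2$ otherwise. Distances within one side do not increase. Suppose $z$ goes to $X_1$ and $z'$ to $X_2$. Then $g_2(z)=g_1(z')=0$, and the new distance is at most $g_1(z)+g_2(z')$. This is at most $d(z,z')$, by (3) if both terms are positive and by the Lipschitz property otherwise. □

A part matters only when the solution reaches its root, and a tree-sum can be arbitrarily deep. The next lemma shows that errors nevertheless do not accumulate with depth.

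**Lemma 9.** *The tree-sums of members of a tame class form a tame class.*

*Proof.* Fix $\eta\le1$, let $k$ be the corresponding constant for the parts, and put $J=\lceil4k/\eta\rceil$. Let $(x,y)$ be $k^J$-feasible. By Lemma 8 and (D), we may assume that $X$ is the tree-sum of the $X_B$. Write $x_B$ for the restriction of $x$ to $X_B$.

Let $\mathcal D(S)$ be the set of distributions that satisfy Figure 1 for $S$. For $v\in V(H)$ and $0\le j\le J$, define
$$q_j(v)=\max_{|S|\le k^j}\ \min_{\mu\in\mathcal D(S)}\Pr_{T\sim\mu}[v\in T],\qquad t(v)=\min\Bigl\{1,\ \frac1J\Bigl(1+\sum_{j<J}q_j(v)\Bigr)\Bigr\}.$$
Then $t(v)\ge y_v$, $t(v)>0$ and $t(r)=1$. If $v$ lies in a part $B$ with root $a$, every solution containing $v$ contains $a$, so $t(v)\le t(a)$.

We claim that the pair
$$\Bigl(\frac{x_B+(2k/J)\,\mathbf 1_{E(B)}}{t(a)},\ \ \frac{t}{t(a)}\Bigr) \tag{4}$$
is $k$-feasible in $X_B$. Let $U$ be a set of at most $k$ nodes of $B-a$. Choose $j\in\{0,\dots,J-1\}$ uniformly. Let $S$ be the union, over $v\in U$, of sets attaining $q_j(v)$, so that $|S|\le k^{j+1}$. Sample $T$ from the member of $\mathcal D(S)$ that minimizes $\Pr[a\in T]$. Then
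$$\Pr[a\in T]\le\frac1J\sum_{j<J}q_{j+1}(a)\le t(a),\qquad\Pr[v\in T]\ge t(v)-\frac1J\quad(v\in U).$$

Using extra randomness, enlarge the event $\{a\in T\}$ to an event $\mathcal E$ of probability exactly $t(a)$. For each $v\in U$, choose a subevent of $\mathcal E\cap\{v\notin T\}$ of probability $\max\{0,t(v)-\Pr[v\in T]\}\le1/J$. This is possible because $t(v)\le t(a)$. On the union of these subevents, output all of $B$. Otherwise output $a$ together with the part of $T$ in $X_B$. Conditioning on $\mathcal E$ proves the claim.

By tameness, (4) yields a random solution in $B$ that contains each $v$ with probability at least $t(v)/t(a)$. Mark some of its nodes at random, so that $v$ is marked with probability exactly $t(v)/t(a)$.

Now mark $r$ and process the parts from the top down. Run this procedure in $B$, independently, if and only if its root is marked. Every $v$ is then marked with probability $t(v)$. The union of the chosen solutions is connected, and its expected length is at most
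$$\sum_B\Bigl[(1+\eta)\Bigl(c(x_B)+\frac{2k}Jc(B)\Bigr)+\eta c(B)\Bigr]\le(1+\eta)c(x)+2\eta c(H).$$
Since $\eta$ was arbitrary, this proves tameness. □

### 2.2 Analysis of graphs with small bonds

A *network* is a connected graph with two distinct *poles*. A *chain* is a series composition of networks, called its *beads*. Their poles are the *joints* of the chain.

**Definition 10.** Fix an integer $q\ge1$. A bead has *depth* 0 if it is a single edge. It has depth at most $j+1$ if it arises from a network with at most $q$ edges by replacing each edge with a chain of beads of depth at most $j$.

For $j\ge0$, the class $\mathcal C(m,j)$ consists of the graphs obtained by the same replacement from a connected rooted graph with at most $m$ edges, loops allowed. The class $\mathcal C(m,-1)$ consists of the connected rooted graphs with at most $m$ edges.

**Lemma 11.** *For every $b$ there is $q$ such that each connected rooted graph whose bonds have at most $b$ edges is a tree-sum of members of $\mathcal C(2,b)$.*

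*Proof.* The bonds of every connected minor also have at most $b$ edges. A sufficiently large simple 3-connected graph has a large wheel or a large $K_{3,t}$ as a minor [26], and both have large bonds. So there is $q\ge b$ that bounds the number of edges of every simple 3-connected minor.

The parts will be the blocks. Loops and bridges lie in $\mathcal C(1,0)$. In any other block $B$, delete an edge $st$ at the root of $B$, and regard the rest as a network with poles $s,t$.

Define the *thickness* of a network as the largest size of a bond separating its poles. Let $N$ be a network for which $N+st$ is a 2-connected minor of $B$. We show by induction that $N$ is a chain of beads of depth less than the thickness of $N$.

The network $N$ is the chain of its own blocks, none of which is thicker than $N$. Let $N'$ be one that is not a single edge, with poles $s',t'$. By Tutte's decomposition [28], $N'$ arises by substituting networks $N_e$, of the same kind as $N$, for the edges $e$ of a network $K$. Here $K+s't'$ is either simple and 3-connected, or a bundle of at least three parallel edges. It is a minor of $B$, so $K$ has at most $q$ edges.

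Each edge $e$ of $K$ lies with $s't'$ in a bond of $K+s't'$, and this bond has at least three edges. Replace each of its edges $e'\ne s't'$ by a largest pole-separating bond of $N_{e'}$. This gives a pole-separating bond of $N'$. Hence $N_e$ is strictly thinner than $N'$, and induction applies. □

The next lemma removes one level of depth. It is the main step of the proof.

**Lemma 12.** *For all $q$, $m$ and $0<\eta\le1$ there is $m'$ with the following property. Let $H\in\mathcal C(m,j)$, where $j\ge0$, have penalties $\pi$ and an extension $X$. There are a random tree-sum $H'$ of members of $\mathcal C(m',j-1)$, with penalties $\pi'$ and extension $X'$, and a random map $\varphi$ as in (D), such that:*

1. *always $c(H')\le c(H)$ and $OPT(H',\pi')\ge OPT(H,\pi)-\eta c(H)$;*
2. *$\pi'$ is the image under $\varphi$ of a random $\tilde\pi\ge0$ on $V(H)$ with $\mathbb E\tilde\pi=\pi$;*
3. *$\mathbb E\,d_{X'}(\varphi(u),\varphi(v))\le(1+\eta)\,d_X(u,v)$ for all $u,v\in V(X)$.*

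*There are finitely many outcomes.*

*Proof.* Let $W=c(H)$. If $W=0$, identify all of $H$ to one node. Otherwise put
$$\beta=\frac{\eta W}{16m},\qquad\Lambda=\frac{16m}\eta,\qquad\gamma=\beta e^{-\Lambda}.$$
The *span* of a bead, or of a run of consecutive beads, is the distance between its ends within it.

**Step 1: Dividing the chains.** In each of the at most $m$ chains of $H$, choose a middle bead such that the beads on each side of it carry at most half of the chain's span. Call the two sides *halves*.

A path outside a half $C$ that joins its ends must traverse the rest of the chain. It is therefore at least as long as the span of $C$. A minimal tree spanning nodes of $C$ can use the outside only as such a path, so $X$ is an extension of $C$.

Remove from $C$ the longest initial run of span less than $\beta$, and the bead after it. From what remains, do the same at the other end. Call these two runs *short*. Every bead still remaining is at distance at least $\beta$ from $V(H)-V(C)$.

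Scan the remaining beads, alternately taking a maximal run of total length at most $\gamma$ and skipping one bead. Call the nonempty runs so obtained *groups*. A run and the following skipped bead together have length more than $\gamma$. So $C$ has $O(W/\gamma)$ groups and skipped beads.

We perform Steps 2 and 3 for each half that has a group, one half at a time. These steps preserve $W$ and the span of every half, so the preceding observations remain valid.

**Step 2: Separating the beads of $C$.** Apply Lemma 8 to $C$. It gives extensions $X_i$ of the beads $N_i$, and a map $\psi$ from $X$ to their series composition $Y$. This map fixes $V(C)$ and increases no distance.

Take $Y$ and a disjoint copy $X^\circ$ of $X$. Identify the two copies of every node of $C$ that is not an inner node of a group, and call the result $\hat X$. We regard $C$ as lying in $Y$, and the rest of $H$ as lying in $X^\circ$.

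Let $\rho(z)$ be the distance in $X$ from $z$ to the union of the groups of $C$. Choose $\theta\in[\gamma,\beta)$ with density $1/(\theta\Lambda)$. Map $z$ to $\psi(z)$ if $\rho(z)\le\theta$, and to its copy in $X^\circ$ otherwise. This map fixes $V(H)$: nodes of groups have $\rho=0$, nodes of $H$ outside $C$ have $\rho\ge\beta$, and for the other nodes of $C$ the two images coincide.

The distance between $z$ and $z'$, where $\rho(z)\le\rho(z')$, can increase only if $\rho(z)\le\theta<\rho(z')$. This has probability at most
$$\frac{d_X(z,z')}{\Lambda\max\{\rho(z),\gamma\}}.$$
Some end $p$ of a group is within $\rho(z)+\gamma$ of $z$. Go from $\psi(z)$ to $p$ in $Y$, and then through $z$ to $z'$ in $X^\circ$. This adds at most $2(\rho(z)+\gamma)$ to the distance. Thus every distance grows by a factor of at most $1+4/\Lambda$ in expectation.

**Step 3: Thinning the groups.** Consider a group, and assign each of its inner nodes to one bead containing it. For bead $N_i$, let $\ell_i$ be its span and $\pi_i$ its assigned penalty. Let $f_i$ be the minimum, over connected subgraphs of $N_i$ containing both poles, of the length plus the penalties of the missed nodes of $N_i$. Put
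$$\mathbf v_i=(1,\ \ell_i,\ c(N_i),\ \pi_i,\ f_i).$$

The polytope $\{\lambda\ge0:\sum_i\lambda_i\mathbf v_i=\sum_i\mathbf v_i\}$ contains the all-ones vector, and each of its vertices has at most five nonzero coordinates. Choose a random vertex $\lambda$ with $\mathbb E\lambda_i=1$ for all $i$, independently of $\theta$. Multiply the lengths in $X_i$, and the penalties assigned to $N_i$, by $\lambda_i$. Do this in every group of $C$, and call the results $H_\lambda$, $\hat X_\lambda$ and $\pi_\lambda$.

Every length and penalty keeps its expectation, so expected distances do not increase. Every group keeps its span, its total length and its total inner penalty.

We check that $\hat X_\lambda$ is an extension of $H_\lambda$, using (B). Each scaled $X_i$ is an extension of its scaled bead. The graph $X^\circ$ is attached only at nodes that are not inner nodes of groups. For sets of such nodes, $\mathrm{st}_H$ and $\mathrm{st}_{H_\lambda}$ agree, because a minimal tree uses a group only as a path between its ends.

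Next we show that
$$OPT(H,\pi)\le OPT(H_\lambda,\pi_\lambda)+4\gamma. \tag{5}$$
Let $T$ be a solution in $H_\lambda$. Call a group *crossed* if $T$ connects its ends within it. There are three kinds of group.

- In a crossed group, the restriction of $T$ to each bead is connected and contains both poles. So $T$ pays at least $\sum_i\lambda_if_i=\sum_if_i$ there. Replace this portion by subgraphs attaining the $f_i$ in $H$.
- A group that $T$ does not touch costs the same in both instances.
- At most two groups are touched but not crossed, since any node between two uncrossed groups is cut off from the root. Buy these groups entirely, at cost at most $\gamma$ each.

This proves (5), with a factor of two to spare.

**Step 4: Cleaning up.** Contract each bead with $\lambda_i=0$ to a node, which does not change the optimum. Then, for each short run, identify all of its joints. There are at most $4m$ short runs, and by (C) each loses at most $2\beta$. This defines $H'$, $X'$, $\pi'$ and $\varphi$.

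Each bead of a short run now hangs from a single node. With its poles identified, it belongs to $\mathcal C(q,j-1)$. In the rest of $H'$, each chain retains its middle bead and has $O(W/\gamma)$ beads in all. This number is bounded in terms of $m$ and $\eta$. Expanding the definition of these beads by one level puts the rest of $H'$ in $\mathcal C(m',j-1)$.

The optimum drops by at most $8m\gamma+8m\beta\le\eta W$ in total. The expected stretch is at most $(1+4/\Lambda)^{2m}\le e^{\eta/2}\le1+\eta$. The scaled penalties, taken before the identifications, give $\tilde\pi$. □

**Proof of Lemma 6.** We show by induction on $j$ that $\mathcal C(m,j)$ is tame for every $m$.

For $j=-1$, take $k=m+1$. Then $S=V(H)$ is allowed in Figure 1, and (A) gives (2).

For $j\ge0$, apply Lemma 12, and push $(x,y)$ forward to a pair $(x',y')$. Then $\mathbb E\,c(x')\le(1+\eta)c(x)$ and
$$\mathbb E[\pi'\cdot(1-y')]\le\mathbb E[\tilde\pi\cdot(1-y)]=\pi\cdot(1-y).$$
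By induction and Lemma 9, the graphs $H'$ lie in a tame class. For a sufficiently large $k$, therefore,
$$OPT(H,\pi)\le\mathbb E\,OPT(H',\pi')+\eta c(H)\le(1+\eta)^2c(x)+\pi\cdot(1-y)+2\eta c(H).$$
Since $\eta$ is arbitrary, $\mathcal C(m,j)$ is tame. Lemmas 9 and 11 finish the proof. □

### 2.3 Reducing to graphs with small bonds

The proof of Lemma 5 uses three known theorems. In each, the bound depends only on the stated parameters.

- **Contraction** [10]. For every $p$, the edges of a $K_h$-minor-free graph can be partitioned into $p$ sets so that contracting any one set leaves bounded treewidth.
- **Cycle bases** [14]. The cycle space of a graph of treewidth $\tau$ is generated by a family of cycles that uses each edge a bounded number of times.
- **Deletion** [12]. For every $p$, a graph of treewidth $\tau$ has a random node set, containing each node with probability at most $1/p$, whose deletion leaves bounded treedepth.

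**Proof of Lemma 5.** Contract a set $Z_1$ of length at most $\eta c(H)/2$ to obtain a graph $H_1$ of bounded treewidth. Take a tree decomposition of $H_1$ of bounded width, with maximum degree three, in which each edge is assigned to its own bag. Ignore loops, which lie in no bond.

Replace each node of $H_1$ by a zero-length copy of its subtree, and attach each edge at its bag. The resulting graph $H_2$ contracts to $H_1$ and has maximum degree four. Its nodes are divided into *cells* of bounded size, one for each bag, and its edges join equal or adjacent cells. In particular, its treewidth is bounded.

Take a generating family $\mathcal B$ of cycles of $H_2$ that uses each edge at most $\kappa$ times, with $\kappa$ bounded. Let $\Gamma$ be the graph on $\mathcal B$ in which cycles sharing an edge are adjacent. Each cycle meets a subtree of cells, and each cell meets boundedly many cycles. Hence $\Gamma$ has bounded treewidth.

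Apply the deletion theorem to $\Gamma$ with $p\ge2\kappa/\eta$. Some outcome $\mathcal B'$ has a union $Z_2$ of length at most $\eta c(H)/2$, and $\Gamma-\mathcal B'$ has bounded treedepth $D$. Let $Z$ consist of the edges of $H$ in $Z_1\cup Z_2$.

A bond of $H/Z$ is a bond of $H_2$ that avoids $Z_2$. Represent each edge outside $Z_2$ by its incidence vector over $\mathcal B-\mathcal B'$, with entries in $\mathbb F_2$. A set of these edges is a cut exactly when its vectors sum to zero. So the bonds in question are the minimal dependent sets. The support of each vector is a clique of $\Gamma-\mathcal B'$.

We show by induction on $D$ that a minimal dependent set has at most $2^D$ members. This is clear for $D=0$. In a set with at least two members, all supports lie in one component. Delete the coordinate of a node whose removal lowers the treedepth of that component. The shortened vectors split into minimal dependent sets, each of size at most $2^{D-1}$. One of these, or the union of two, also sums to zero in the deleted coordinate. By minimality, it is the whole set. □

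It remains to prove Lemma 4. A subgraph of this kind is called a *banyan* in Euclidean space [27]. The planar spanner of [8] has an additive error, whereas Definition 2 needs a multiplicative bound for every subset. We first treat a single scale, using three standard properties of $K_h$-minor-free graphs. Hidden constants depend on $h$.

- For each $\Delta>0$, there is a random partition into connected *clusters* of diameter at most $\Delta$, measured in $G$, that cuts each edge $e$ with probability $O(c_e/\Delta)$ [21].
- There is a cover by sets of diameter $O(\Delta)$ such that each node lies in $O(1)$ sets and each ball of radius $3\Delta$ lies in some set [13].
- For each $m$, the nodes can be ordered so that every node *weakly reaches* only $O_m(1)$ nodes [17]. Here $v$ weakly reaches $u$ if $u$ is the least node of some $v$–$u$ path with at most $m$ edges.

**Lemma 13.** *For all $h,s$ and $\delta>0$ there is $K$ with the following property. Let $G$ be connected and $K_h$-minor-free, let $N\subseteq V$ and let $\ell>0$. There is a subgraph $F\supseteq N$, each component of which meets $N$, such that $c(F)\le K|N|\ell$ and*
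$$\mathrm{st}_F(S)\le\mathrm{st}_G(S)+\delta\ell\quad\text{for all }S\subseteq N\text{ with }|S|\le s\text{ and }\mathrm{st}_G(S)\le\ell. \tag{6}$$

*Proof.* Let $\Delta$ be a sufficiently small constant multiple of $\delta\ell/s$. In bounds on the size of $F$, constants may depend on $h,s,\delta$. Fix a cover at scale $\Delta$, with a center in each set. To *link* a node means to add shortest paths from it to the centers of all cover sets containing it.

Begin by linking all nodes of $N$. While some $S$ violates (6), add an optimal Steiner tree for $S$, and link a maximal set of its nodes that are pairwise more than $\Delta$ apart along the tree. Each step adds length $O(\ell)$.

At all times, two nodes of $N$ or of added trees that are within $\Delta$ in $G$ are within $O(\Delta)$ in $F$. The constant here depends only on $h$. We must show that only $O(|N|)$ trees are added.

Each added tree has length at most $\ell$. So for some outcome of the random partition, at least half of these trees have at most $m=O(\ell/\Delta)$ cut edges. Call them *good*. Order the clusters by applying the third property to the minor obtained by contracting them. Refine this to an order on the nodes.

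Let $T$ be a good tree, added for the set $S$. Call $v\in T$ a *record* if, for some $a\in S$, it is the least node on the path in $T$ from $a$ to $v$. All nodes of $S$ are records. The cluster of a record is weakly reachable from a cluster that meets $N$. Moreover, the least node on the path between two records is again a record.

Cut $T$ at the nodes of $S$ and at the branch nodes that are records. Also cut it at the neighbors of each component of non-records that contains a branch node. Every resulting piece is either such a component together with its neighbors, or a path between two records. Cut each of these paths once more, at its least node.

There are now $O(s)$ pieces, with $O(s)$ boundary nodes in all. Within a piece, the least node on the path between two boundary nodes is one of the two. So the cluster of the greatest boundary node weakly reaches the clusters of all the others.

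The *type* of a piece consists of its set of boundary clusters and its length rounded down to a multiple of $\Delta$. By the last two paragraphs, good trees have only $O(|N|)$ types of pieces.

Suppose every piece of $T$ had the type of a piece of an earlier good tree. Those earlier pieces, joined to each other and to $S$ within the boundary clusters, would connect $S$ in $F$ at length $c(T)+O(s\Delta)\le c(T)+\delta\ell$. Then $T$ would not have been added. Hence each good tree contributes a new type, and there are $O(|N|)$ good trees. □

Applying Lemma 13 to a net at every scale would cost too much. We apply it only where the terminals fail to lie along a shortest path, in the spirit of Jones's theorem [18].

Fix $L$, $s$ and $\delta\le1$. For each $\ell=2^i$, $i\in\mathbb Z$, let $N_\ell$ be a maximal subset of $L$ with pairwise distances greater than $\delta\ell$. Call $S\subseteq N_\ell$ *bent* if $|S|\le s$, $\mathrm{diam}(S)\le\ell$, and every walk visiting $S$ is longer than $\mathrm{diam}(S)+s\delta\ell$. Let $N_\ell^*$ be the union of the bent sets.

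**Lemma 14.** *In every connected graph with positive lengths, $\sum_\ell\ell\,|N_\ell^*|=O_\delta(\mathrm{st}_G(L))$.*

*Proof.* Regard the edges as line segments. Let $\Phi(t)$ be the least length of a closed connected set that comes within $t$ of every node of $L$. This function is nonincreasing and lies between 0 and $\mathrm{st}_G(L)$.

Fix $\ell$ with $|N_\ell|\ge2$. Put $t=\delta\ell/10$, $R=4\ell$ and $g=\Phi(t)-\Phi(4R)$. The sum of $g$ over all scales telescopes to $O_\delta(\mathrm{st}_G(L))$, so it suffices to prove $|N_\ell^*|=O(g/t)\cdot O_\delta(1)$.

Let $T$ be a tree attaining $\Phi(t)$. We use two observations repeatedly. First, a closed connected set that comes within $2R$ of every point of $T$ has length at least $c(T)-g$. Second, the balls of radius $2t$ around the points of $N_\ell$ are disjoint, and each contains length at least $t$ of $T$.

Let $T'$ be the set of midpoints of paths of length $2R$ in $T$. If $T'$ is empty, then $c(T)\le g$ and we are done. Otherwise $T'$ is a subtree within distance $R$ of every point of $T$, so $c(T)-c(T')\le g$. The leaves of $T'$ have disjoint paths of length $R$ outside $T'$. Hence $T'$ has at most $g/R$ leaves and at most $2g/R$ maximal unbranched arcs.

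Call a point $u\in T$ *regular* if:

1. it is the midpoint of an unbranched arc $I_u\subseteq T'$ of length $2R$;
2. the ends of $I_u$ are at distance at least $2R-t$ in $G$; and
3. every point of $T'$ within distance $3\ell$ of $u$ in $G$ lies on $I_u$.

The points that fail condition 1 have total length at most $5g$.

Among the remaining points that fail condition 2, take a maximal family with disjoint arcs. Replacing these arcs by shortest paths saves more than $t$ each, so the family has at most $g/t$ members. The failing points thus have total length at most $4Rg/t$.

For condition 3, again take a maximal family $U$ of failing points with disjoint arcs. Each $u\in U$ has a partner in $T'-I_u$ within distance $3\ell$, and that partner lies on at most one arc of the family. A digraph of outdegree at most one is 3-colorable. So some $U'\subseteq U$ with $|U'|\ge|U|/3$ has none of its partners on any of its arcs.

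For each $u\in U'$ in turn, add a fresh copy of a shortest path from $u$ to its partner. This creates a cycle containing one half of $I_u$, and we delete the interior of that half. The structure remains a tree and becomes shorter by at least $R-3\ell=\ell$. Hence $|U|\le3g/\ell$, and the failing points have total length $O(g)$.

It follows that all but $O_\delta(g/t)$ points of $N_\ell$ are within $2t$ of a regular point. Call the others *exceptional*.

Suppose that $S\subseteq N_\ell$ has at most $s$ points, has diameter at most $\ell$, and contains no exceptional point. By condition 3, its regular points lie on one arc $I_u$. By condition 2, distances along this arc exceed those in $G$ by at most $t$. Visiting $S$ in order along the arc takes length at most $\mathrm{diam}(S)+5t+4t(s-1)$, so $S$ is not bent.

Thus every point of $N_\ell^*$ is within $\ell$ of an exceptional point. The non-exceptional points within $\ell$ of a given point have their regular points on one arc, pairwise at least $6t$ apart. There are only $O(R/t)=O_\delta(1)$ of them, which gives the required bound. □

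**Proof of Lemma 4.** We use two more known results.

Borchers and Du [7] show that for each $\delta>0$ there is $s$ such that every $S$ is spanned by a connected hypergraph with hyperedges $S_i\subseteq S$, where $|S_i|\le s$ and $\sum_i\mathrm{st}_G(S_i)\le(1+\delta)\mathrm{st}_G(S)$. So we need only treat sets of at most $s$ nodes. Choose $\delta'$ much smaller than $\delta/s$.

Le [22] shows that sparse spanner oracles give light subset spanners. Specifically, suppose the conclusion of Lemma 13 holds in $G$ for pairs, for every accuracy, with constant $K(\cdot)$. Then some subgraph $H_0$ preserves all distances within $L$ up to a factor $1+\delta'$ and has length $O(\mathrm{st}_G(L))$. The constant depends only on $\delta'$ and $K(\cdot)$.

Define bent sets using $\delta'$. Let $H$ be the union of $H_0$ and the graphs that Lemma 13 gives for $N_\ell^*$ at each scale $\ell$, with accuracy $\delta'$. It is connected, and $c(H)=O(\mathrm{st}_G(L))$ by Lemma 14.

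Let $S\subseteq L$ with $2\le|S|\le s$, and choose $\ell$ with $\ell/4<\mathrm{st}_G(S)\le\ell/2$. Move each node of $S$ to a nearest point of $N_\ell$. The resulting set $S'$ has $\mathrm{st}_G(S')\le\mathrm{st}_G(S)+s\delta'\ell\le\ell$.

If $S'$ is bent, connect it using (6). Otherwise it is visited by a walk of length at most $\mathrm{st}_G(S')+s\delta'\ell$, which we follow through $H_0$. In either case, join $S$ to $S'$ through $H_0$. The total length is at most
$$(1+\delta')\bigl(\mathrm{st}_G(S)+3s\delta'\ell\bigr)\le(1+\delta')(1+12s\delta')\,\mathrm{st}_G(S)\le(1+\delta)\,\mathrm{st}_G(S).$$
Rescaling $\delta$ absorbs the loss from the Borchers–Du decomposition. □

## 3 Prize-collecting TSP

A solution is now a connected multigraph that contains the root and has all degrees even. The root alone is allowed, and no edge need be used more than twice. With this meaning of solution, $LP_k$, $k$-feasibility and tameness are defined as before.

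**Theorem 15.** *For PCTSP, $LP_k$ has a formulation of size $n^{O(k)}$ that is independent of the costs and penalties. For all $h$ and $\epsilon>0$ there is $k$ such that $OPT\le(1+\epsilon)LP_k$ for every PCTSP instance on a $K_h$-minor-free graph.*

*Proof.* For the formulation, let a pattern be a cyclic order on $r$ and a subset of $S$, with one flow for each consecutive pair.

We keep the definition of an extension. Fact (B) and Lemmas 4, 5, 8 and 11 concern only graphs and lengths, so they are unchanged. We check the remaining places where solutions are manipulated.

For (A), cut the walk at its nodes in $H$, and replace each segment by a shortest path in $H$. For (C), add a tree spanning $A$, and double some of its edges to restore even degrees. For (D), the image of a closed walk is a closed walk.

In Lemma 9, the restriction of a tour to a part is a tour, and the union of the tours chosen for the parts is a tour. Where we output all of $B$, we now output two copies. The term $2k/J$ in (4) allows for this.

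In Step 3 of Lemma 12, replace $f_i$ by two numbers $f_i^0$ and $f_i^1$. Here $f_i^\sigma$ is the least length plus penalty of a connected multigraph in $N_i$ that contains both poles, has degree parity $\sigma$ at the poles, and has even degree elsewhere. Each group then retains at most six beads.

In a crossed group, a tour has the same parity $\sigma$ in every bead. It therefore pays at least $\sum_i\lambda_if_i^\sigma=\sum_if_i^\sigma$, and the replacement preserves parities. In a group that is touched but not crossed, each component of the tour's restriction contains exactly one end of the group. Both ends thus have even degree in the group, and we may substitute two copies of the group. This proves (5).

Finally, $x/\delta$ still satisfies the Steiner cut relaxation for $L$. So the proofs of Lemma 6 and Theorem 7 apply as written. □

**Corollary 16.** *Theorem 15 also holds for $LP_k$ on the complete graph of any metric that is a subspace of the metric of a $K_h$-minor-free graph. In particular, it holds for finite subsets of the Euclidean plane.*

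*Proof.* Push $x$ onto shortest paths of the host graph, and give the additional nodes zero penalty and zero $y$-value. This preserves feasibility and cost, and it does not change $OPT$. For points in the plane, the arrangement of all segments between them is a planar host graph. □

When every city must be visited, the proof gives lower bounds of a simpler form. A *$k$-point pseudometric* on a set is obtained by partitioning it into at most $k$ groups and placing a metric on the groups. We write $\mathrm{TSP}(d)$ for the optimal tour length under $d$.

**Theorem 17.** *For all $h$ and $\epsilon>0$ there is $k$ with the following property. If $(L,d)$ is a subspace of the metric of a $K_h$-minor-free graph, then there are $k$-point pseudometrics $d_1,\dots,d_M$ on $L$ such that*
$$\sum_id_i\le d\qquad\text{and}\qquad\mathrm{TSP}(d)\le(1+\epsilon)\sum_i\mathrm{TSP}(d_i).$$
*Consequently, the LP with constraints $x\ge0$ and $\sum_ed'(e)x_e\ge\mathrm{TSP}(d')$, for all $k$-point pseudometrics $d'$, has integrality ratio at most $1+\epsilon$ on these metrics.*

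*Proof.* Say that a class *packs* if for every $\eta>0$ there is a $k$ as follows. For each weighted member $H$ and each set $L$ of cities containing the root, there are $k$-point pseudometrics on $V(H)$ with
$$\sum_id_i\le(1+\eta)d_H,\qquad\sum_i\mathrm{TSP}(d_i|_L)\ge\mathrm{TSP}(d_H|_L)-\eta c(H).$$

The class $\mathcal C(m,-1)$ packs, using $d_H$ itself.

Packing is preserved by tree-sums. Project each node onto each part, sending it to the node through which it is attached to that part. Then $d_H$ is the sum of the pulled-back metrics of the parts, and the optimal tour length is the sum of the optima for the projected cities.

For $\mathcal C(m,j)$ with $j\ge0$, give each city a penalty exceeding $2c(H)$, give the other nodes zero penalty, and apply Lemma 12 with $X=H$. The penalties $\pi'$ are supported on $\varphi(L)$, so
$$\mathrm{TSP}(d_{H'}|_{\varphi(L)})\ge OPT(H',\pi')\ge\mathrm{TSP}(d_H|_L)-\eta c(H).$$
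Take a packing for each outcome $H'$, pull it back along $\varphi$, and multiply it by the probability of that outcome. By property 3 of Lemma 12, the resulting pseudometrics sum to at most $(1+\eta)^2d_H$. So $\mathcal C(m,j)$ packs, by induction on $j$. By Lemma 11, so do the graphs with bounded bonds.

Now contract any zero-length edges of the host graph and apply Lemma 4 to $L$. This gives $H$ with $c(H)\le C\,\mathrm{TSP}(d)$ and $d\le d_H\le(1+\delta)d$ on $L$. Apply Lemma 5 with $\eta=\delta/C$, where we may assume $C\ge1$, and take a packing for $H/Z$. Its total value is at least $(1-3\delta)\mathrm{TSP}(d)$, and its sum is at most $(1+\delta)^2d$ on $L$. Divide by $(1+\delta)^2$ and choose $\delta$ small enough.

For the last statement, add up the constraints belonging to the $d_i$. □

For a fixed partition into at most $k$ groups, the constraints of Theorem 17 follow from the facets of the graphical TSP polyhedron on the groups. These finitely many facets are the templates promised in the introduction.

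## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting Steiner tree: A 1.79 approximation. In *STOC*, 2024.

[2] D. Applegate, R. Bixby, V. Chvátal, and W. Cook. TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, LNCS 2241, 2001.

[3] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. A technique for improving approximation algorithms for prize-collecting problems. Manuscript, 2008. Later version in *SIAM J. Comput.*, 40(2), 2011.

[4] M. Bateni, C. Chekuri, A. Ene, M. Hajiaghayi, N. Korula, and D. Marx. Prize-collecting Steiner problems on planar graphs. In *SODA*, 2011.

[5] D. Bienstock, M. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Math. Program.*, 59, 1993.

[6] J. Blauth, N. Klein, and M. Nägele. A better-than-1.6-approximation for prize-collecting TSP. arXiv:2308.06254.

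[7] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26(3), 1997.

[8] G. Borradaile, P. Klein, and C. Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. *ACM Trans. Algorithms*, 5(3), 2009.

[9] R. Carr. Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Math. Oper. Res.*, 29(1), 2004.

[10] E. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Contraction decomposition in $H$-minor-free graphs and algorithmic applications. In *STOC*, 2011.

[11] A. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Adv. Math.*, 53, 1984.

[12] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 27(4), 2020.

[13] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

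[14] C. Geniet and U. Giocanti. Basis number of graphs excluding minors. arXiv preprint, 2026.

[15] M. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *STOC*, 2012.

[16] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

[17] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.*, 66, 2017.

[18] P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102, 1990.

[19] A. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In *FOCS*, 2022.

[20] P. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM J. Comput.*, 37(6), 2008.

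[21] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[22] H. Le. A PTAS for subset TSP in minor-free graphs. In *SODA*, 2020. arXiv:1804.01588.

[23] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

[24] H. Li. Approximating prize-collecting TSP below 1.556. arXiv:2609.24944.

[25] A. Magen and M. Moharrami. Robust algorithms for max independent set on minor-free graphs based on the Sherali–Adams hierarchy. In *APPROX*, 2009.

[26] B. Oporowski, J. Oxley, and R. Thomas. Typical subgraphs of 3- and 4-connected graphs. *J. Combin. Theory Ser. B*, 57, 1993.

[27] S. Rao and W. Smith. Approximating geometrical graphs via "spanners" and "banyans". In *STOC*, 1998.

[28] W. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[29] Prize-collecting TSP below 3/2. arXiv:2612.37730.
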